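# The Minimax Cost of Not Splitting the Sample in Doubly Robust Imputation with Black Box Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust imputation replaces a missing response by a function of two fitted nuisance parameters, and then applies an ordinary regression procedure. We ask what is lost when the fits were computed from the observations being imputed. We study a bounded response missing at random, with observation probability bounded below, uniformly distributed regressors, and a Hölder regression function. The statistician sees the data and the two fitted functions, but cannot rerun the fitting rules. The fits come from $n$ observations, have uniform errors at most $\delta_F$ and $\delta_G$, and are selected from undisclosed sets of at most $e^{b_F}$ and $e^{b_G}$ functions. Another $k\le n$ observations are held out. Writing $r_n$ for the full data rate, we show that the minimax root mean squared error over all estimators is of order

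$$r_n+\delta_F\delta_G+\min\Big\{\delta_F,\ \delta_G,\ \delta_F\sqrt{b_F/n}+\delta_G\sqrt{b_G/n},\ r_k\Big\}.$$

Thus the usual empirical process term is a limitation of the problem itself. With no held out data and unrestricted sets, the remainder $\min(\delta_F,\delta_G)$ of Rubin and van der Laan (2005) cannot be improved. It also cannot be attained without knowing which fit is the better one: even if one fit is exactly correct, every estimator has worst case risk bounded away from zero. We determine how many held out observations are needed to repair each failure.

## 1 Introduction

Imputation is a convenient way to perform nonparametric regression with missing or censored responses, because software written for complete data can then be used unchanged. Rubin and van der Laan (2005) proposed imputing with a *doubly robust mapping*, built from a fit of the full data distribution $F$ and a fit of the censoring mechanism $G$. If the fits have errors $\delta_F$ and $\delta_G$, the fitted mapping lies within order $\min(\delta_F,\delta_G)$ of an *oracle mapping*, meaning one whose conditional mean is the regression function. They concluded that one good fit is enough, and that the user need not know which it is. To analyze locally weighted averages, they computed the fits on a separate part of the sample. In their section 5.5 they left open whether this was necessary, and recommended against it in practice.

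The difficulty is that the oracle mapping in this argument contains the bad fit, and so depends on the data. Splitting the sample allows one to condition on it. Later work has followed three directions.

- With splitting, the minimum of the two errors can be replaced by their product. See Chernozhukov et al. (2018) for means, and Kennedy (2023) and Foster and Syrgkanis (2023) for regression.
- For fixed black box fits, the product is optimal for the mean and related functionals. This *structure-agnostic* theory is due to Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). Gu et al. (2026) and Hu and Simchi-Levi (2026) refine it for partially linear models, by separating the approximation and stochastic errors of the learners available to the statistician.
- Without splitting, standard estimators still work under entropy conditions (see L. van der Laan, 2026) or stability conditions (Chen et al., 2022). They can fail otherwise, as shown by the overfitting example of Chernozhukov et al. (2018) and by the bounds of McGrath and Mukherjee (2022) for particular estimators.

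None of these results excludes a better estimator, which might detect overfitting in the supplied fits and correct it. We know of no earlier lower bound on the cost of data reuse that applies to all estimators. We prove such a bound, and match it, for a statistician who is given the fitted functions but not the rules that produced them. For the missing response model of section 2, the conclusions are as follows.

- With no held out data and no limit on the complexity of the fits, double robustness is impossible. One fit can be exactly correct while every estimator has worst case error of constant order.
- In the same setting, if the error levels are known, the best remainder is $\min(\delta_F,\delta_G)$. It is attained by discarding the worse fit.
- If the fits are selected from sets of limited size, the empirical process term of the standard analysis is unavoidable, unless a singly robust estimator or the held out data does better.
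- For unrestricted fits, protection against one arbitrarily bad fit costs order $1/k$ in squared error when $k$ observations are held out. Reaching the full data rate through the product of two slower rates requires holding out a fixed fraction of the sample.

Section 2 states the problem and defines five imputation estimators. Section 3 gives a simple example of the obstruction, and carries our lower bounds over to other censored data structures. Section 4 contains the upper bounds, and section 5 the lower bounds and minimax rates. Proofs are collected in the appendix.

## 2 Formal Setup, Problem, and Estimators

The full data consist of covariates $W=(Z,V)$ and a response $Y\in[0,1]$. Here $Z$ is uniform on $[0,1]^d$, and $V$ is real-valued with an arbitrary conditional distribution. We observe $O=(W,C,CY)$, where $C\in\{0,1\}$ and

$$\{C\perp Y\mid W\},\qquad \pi(W)\equiv P(C=1\mid W)\ge\epsilon \tag{1}$$

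for a fixed $\epsilon\in(0,1/4]$. Let $Q(W)=E[Y\mid W]$. The parameter of interest is

$$m:z\to E[Y\mid Z=z]. \tag{2}$$

We assume that $m$ is $(s,L)$-Hölder for fixed $s,L>0$. That is, its partial derivatives of order $p=\lceil s\rceil-1$ exist and are Hölder with exponent $s-p$ and constant $L$. We allow $d=0$, in which case $m$ is the mean response. The full data rate is

$$r_n=n^{-s/(2s+d)}. \tag{3}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $(s,d,L,\epsilon)$.

The data are an i.i.d. *learning set* $D_n=\{O_1,\dots,O_n\}$ and an independent *test set* $\{O_{n+1},\dots,O_{n+k}\}$ from the same distribution, with $0\le k\le n$. When $k=0$ we read $r_k$ and $k^{-1/2}$ as infinite.

A *scenario* is a distribution as above, with specified versions of $Q$ and $\pi$, together with two measurable rules that turn $D_n$ into fitted functions $Q_n(\cdot)\in[0,1]$ and $\pi_n(\cdot)\in[\epsilon,1]$. An *estimator* $m_n$ receives all $n+k$ observations and both fitted functions, which it may evaluate anywhere. It is not told the rules. Apart from measurability it is unrestricted, so it may recalibrate the fits, apply higher order corrections, or split the data and fit models of its own.

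Let $\|\cdot\|$ be the norm of $L^2([0,1]^d)$. We call $(E\|m_n-m\|^2)^{1/2}$ the *error* of $m_n$. For a class $\mathcal S$ of scenarios, let

$$\mathcal R(\mathcal S)=\inf_{m_n}\ \sup_{\mathcal S}\ \big(E\|m_n-m\|^2\big)^{1/2}. \tag{4}$$

For $\delta_F,\delta_G\in[0,1]$ and $b_F,b_G\in[0,\infty]$, the class $\mathcal S=\mathcal S(\delta_F,\delta_G,b_F,b_G)$ is defined by two conditions, each holding with probability one.

- *Accuracy.* We have $\sup_w|Q_n(w)-Q(w)|\le\delta_F$ and $\sup_w|\pi_n(w)-\pi(w)|\le\delta_G$.
- *Complexity.* The fits $Q_n$ and $\pi_n$ belong to nonrandom sets of at most $e^{b_F}$ and $e^{b_G}$ functions, respectively. These sets may vary with the scenario. An infinite value of $b_F$ or $b_G$ imposes no restriction.

Because accuracy is uniform, the fits are as accurate at the observations as they are elsewhere. We write

$$\lambda_F=\min\big(1,\sqrt{b_F/n}\big),\qquad \lambda_G=\min\big(1,\sqrt{b_G/n}\big). \tag{5}$$

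Double robustness in its original sense concerns the subclass

$$\mathcal S_0=\mathcal S(0,\delta_G,b_F,b_G)\ \cup\ \mathcal S(\delta_F,0,b_F,b_G), \tag{6}$$

in which one fit is exact but we are not told which. Finally, we call a scenario *conventional* if $Q_n$ uses only the complete cases and $\pi_n$ uses only $\{(W_i,C_i)\}_{i=1}^n$.

We now define the estimators. Divide $[0,1]^d$ into $K_n=\lfloor n^{1/(2s+d)}\rfloor^d$ equal cubes. Let $\phi=(\phi_1,\dots,\phi_J)^T$ be an orthonormal basis for the piecewise polynomials of degree at most $p$, obtained by rescaling one fixed basis to each cube. Given imputed responses $\xi_1,\dots,\xi_n$, put

$$\hat m_n[\xi](z)=\frac1n\sum_{i=1}^n\phi(z)^T\phi(Z_i)\,\xi_i. \tag{7}$$

The fitted doubly robust mapping is

$$A_n(O)=Q_n(W)+\frac{C\,(Y-Q_n(W))}{\pi_n(W)}. \tag{8}$$

Applying (7) on the learning set to $Q_n(W_i)$, to $C_iY_i/\pi_n(W_i)$, and to $A_n(O_i)$ gives estimators $m_{\rm PLUG}$, $m_{\rm IPCW}$ and $m_{\rm DR}$. Applying it on the test set to $A_n(O_i)$, with $k$ in place of $n$, gives $m_{\rm SPLIT}$.

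The fifth estimator uses the test set only to choose a point on the line through the two singly robust estimators. Let $\psi$ be $m_{\rm IPCW}-m_{\rm PLUG}$ scaled to have norm one, with $\psi=0$ if the two agree. Define

$$m_{\rm VAL}=m_{\rm PLUG}+\hat\alpha\,\psi,\qquad \hat\alpha=\frac1k\sum_{i=n+1}^{n+k}A_n(O_i)\psi(Z_i)-\langle m_{\rm PLUG},\psi\rangle. \tag{9}$$

## 3 Examples

### 3.1 An Exact Fit That Cannot Be Used

Suppose that $V$ takes values in $\{1,\dots,N\}$, and that the fitting software holds an initial predictor $q:\{1,\dots,N\}\to\{0,1\}$. It updates this predictor by least squares on the complete cases, and returns

$$Q_n(z,v)=\begin{cases}\text{the average of }\{Y_i:C_i=1,\ V_i=v\}&\text{if there are any such cases,}\\ q(v)&\text{otherwise,}\end{cases}\qquad \pi_n\equiv\tfrac12. \tag{10}$$

**Lemma 3.1.** *Let $k=0$. Consider the scenarios with fits (10), for arbitrary $N$ and $q$, in which $Y$ is binary, $m$ is constant, and either $Q_n=Q$ a.s. or $\pi_n=\pi$. For every $n$, every estimator has worst case error at least $(1-2\epsilon)/4$ over these scenarios.* □

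In the proof, the statistician sees that $Q_n$ tends to be larger at the complete cases than at the incomplete ones. There are two explanations. Either $Q_n$ is correct and missingness depends on the covariates, or $\pi_n$ is correct and $Q_n$ has been pulled toward its training responses. They give different values of $m$, but arbitrarily close distributions for the data and fits.

Half of the responses are missing in this example. Imputing $1/2$ for each of them therefore has bias at most $1/4$, with no assumption on the missingness at all. For small $\epsilon$, possession of an exact fit gives almost no improvement on this.

By contrast, Lemma 5.6 and formula (29) of Rubin and van der Laan (2005) show that, with splitting, one exact fit makes the imputation remainder vanish. Lemma 3.1 shows that this guarantee has no analogue for arbitrary fits without splitting, whatever estimator is used.

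### 3.2 Other Censored Data Structures

All our lower bounds use a binary response. That problem is contained in each of the other three examples of Rubin and van der Laan (2005).

- *Point treatment.* Let $C$ be the treatment, take counterfactuals $Y_1=Y$ and $Y_0=0$, and estimate $E[Y_1\mid Z]$.
- *Right censoring.* Let the censoring variable equal $2$ when $C=1$, and $-1$ when $C=0$.
- *Current status.* Let the monitoring time be uniform on $(0,1)$ when $C=1$, and uniform on $(1,2)$ when $C=0$.

In each case the observation is equivalent to $O$, apart from an independent uniform variable in the last. The fits $Q_n$ and $\pi_n$ correspond to fitted conditional distributions with total variation errors $|Q_n-Q|$ and $|\pi_n-\pi|$. Hence the lower bounds hold for these structures, with accuracy measured in total variation uniformly over the covariates. We prove matching upper bounds only for the missing response problem.

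## 4 Upper Bounds for Imputation with Reused Data

The following bounds use standard arguments, and identify the rates to be matched. None of the five estimators needs to know $\delta_F$, $\delta_G$, $b_F$ or $b_G$.

**Lemma 4.1.** *In every scenario of $\mathcal S(\delta_F,\delta_G,b_F,b_G)$, the errors are bounded as follows, up to constants depending only on $(s,d,L,\epsilon)$. The last two rows require $k\ge1$.*

| Estimator | Error bound |
|---|---|
| $m_{\rm PLUG}$ | $r_n+\delta_F$ |
| $m_{\rm IPCW}$ | $r_n+\delta_G$ |
| $m_{\rm DR}$ | $r_n+\delta_F\delta_G+\lambda_F\delta_F+\lambda_G\delta_G$ |
| $m_{\rm SPLIT}$ | $r_k+\delta_F\delta_G$ |
| $m_{\rm VAL}$ | $r_n+\min(\delta_F,\delta_G)+k^{-1/2}$ |

*In a conventional scenario the term $\lambda_G\delta_G$ can be dropped.* □

The term $\lambda_F\delta_F+\lambda_G\delta_G$ is the empirical process term. It has the familiar size of a selection bias, as in Russo and Zou (2016). The question is whether another estimator could remove it.

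## 5 Lower Bounds for Regression with an Imputed Response

### 5.1 The Sources of Error

Two sources of error are already present when the fits ignore the data. The first is the rate of Stone (1982). The second is the product bound of Jin and Syrgkanis (2025), whose method goes back to Robins and Ritov (1997) and Robins et al. (2009). We include short proofs for our setting.

**Lemma 5.1.** *We have $\mathcal R(\mathcal S_0)\gtrsim r_n$ and $\mathcal R(\mathcal S)\gtrsim\delta_F\delta_G$, even if the fits are required not to depend on the data.* □

The next lemma gives the cost of data reuse.

**Lemma 5.2.** *We have*

$$\mathcal R(\mathcal S)\gtrsim\min(\lambda_F\delta_F,\ \delta_G,\ r_k),\qquad \mathcal R(\mathcal S_0)\gtrsim\min(\lambda_F\delta_F,\ \delta_G,\ k^{-1/2}), \tag{11}$$

*even if only conventional scenarios are allowed. Without that restriction, (11) also holds with $F$ and $G$ interchanged.* □

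The construction refines the example of section 3.1. The fit essentially rounds the true $Q$ to a grid with spacing of order $\delta_F$. In a covariate cell containing a complete case, the probability of rounding upward is changed by order $\lambda_F$ at most. We choose these changes so that a learning observation and its fitted value have *exactly* the joint distribution they would have in a second scenario, where the fit is correct and missingness depends on the covariates. The two regression functions can differ by order $\min(\lambda_F\delta_F,\delta_G)$. We then implement the rounding with only $e^{b_F}$ candidate functions, by rejection sampling from a list drawn in advance. This last device is borrowed from channel simulation (Harsha et al., 2010).

### 5.2 Minimax Rates

**Theorem 5.3.** *In the setting of section 2, let*

$$\rho=\min\{\delta_F,\ \delta_G,\ \lambda_F\delta_F+\lambda_G\delta_G\}. \tag{12}$$

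*Uniformly over $n\ge1$, $0\le k\le n$, $\delta_F,\delta_G\in[0,1]$ and $b_F,b_G\in[0,\infty]$,*

$$\mathcal R(\mathcal S)\asymp r_n+\delta_F\delta_G+\min(\rho,\ r_k), \tag{13}$$

$$\mathcal R(\mathcal S_0)\asymp r_n+\min(\rho,\ k^{-1/2}). \tag{14}$$

*If the classes are restricted to conventional scenarios, both statements hold with $\lambda_G$ replaced by zero.* □

We note several consequences.

- *Product, minimum, and maximum.* Take $b_F=b_G=\infty$. With $k=n$, the remainder in (13) is $\delta_F\delta_G$. With $k=0$, it is $\min(\delta_F,\delta_G)$. If $k=0$ and we know only that one fit is exact and the other has error at most $\delta$, then (14) gives the remainder $\delta$. This is the error of the *worse* fit.

- *Trading one rate against the other.* A fit selected from $e^b$ candidates typically has stochastic error of order $\sqrt{b/n}$, so a natural case is $b_F=n\delta_F^2$ and $b_G=n\delta_G^2$. Without a test set, the minimax error is then of order
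$$r_n+\min\{\delta_F,\ \delta_G,\ \delta_F^2+\delta_G^2\}. \tag{15}$$
Consider the mean response, with $\delta_F=n^{-a_F}$ and $\delta_G=n^{-a_G}$. With $k=n$, the root-$n$ rate is attainable exactly when $a_F+a_G\ge1/2$. With $k=0$, it is attainable exactly when both exponents are at least $1/4$, or one is at least $1/2$. For instance, $a_F=1/5$ and $a_G=2/5$ give the rate $n^{-2/5}$, even for conventional fits.

- *Size of the test set.* Again take $b_F=b_G=\infty$. If one fit is exact and the other arbitrary, the full data rate is attainable if and only if $k$ is at least of order $n^{2s/(2s+d)}$. For $d\ge1$ this is a vanishing fraction of the sample. If instead $\delta_F\delta_G=O(r_n)$ and $\min(\delta_F,\delta_G)/r_n\to\infty$, the full data rate over $\mathcal S$ requires $k$ of order $n$.

- *Stability.* A fit that is always within $\delta$ of the truth moves by at most $2\delta$ when an observation is replaced. For $d=k=0$, $\delta_F=\delta_G=\delta$ and unrestricted sets, the minimax error is of order $n^{-1/2}+\delta$. So stability at a level of larger order than $n^{-1/2}$, the scale in Chen et al. (2022), does not give the root-$n$ rate for any estimator.

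## 6 Discussion

The improvement from the minimum of two errors to their product is usually credited to a more careful analysis of the doubly robust mapping. Theorem 5.3 shows that, for unrestricted black box fits, it also depends on information that only held out observations supply. The same is true of the ability to benefit from one good fit without knowing which it is. The theorem applies directly when fitted values are supplied with a dataset, or come from a predictor that was trained on the data under analysis.

The results have three limitations. First, the estimator cannot rerun the fitting rules. With that ability it could create its own test set, and our bounds measure the value of doing so. Second, these are worst case bounds at each sample size, and the least favorable distributions change with $n$. They do not conflict with consistency at a fixed distribution. Third, the rules in Lemma 5.2 obey the accuracy and complexity conditions but are not least squares fits. Lemma 3.1 shows that least squares does not avoid the failure of double robustness. We have not determined whether a restriction to least squares would improve the dependence on $b_F$.

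## Appendix

We first record three properties of the smoother (7). By construction, $J\lesssim K_n$, $|\phi(z)|^2\lesssim K_n$, and $K_n/n\le r_n^2$. Let $\Gamma$ be the largest eigenvalue of $n^{-1}\sum_i\phi(Z_i)\phi(Z_i)^T$. This matrix is block diagonal, so $\Gamma\lesssim K_n\max_jN_j/n$, where $N_j$ counts the observations in cube $j$. Since $Ee^{N_j}\le\exp\{(e-1)n/K_n\}$, Jensen's inequality gives $E\max_jN_j\le\log K_n+(e-1)n/K_n$. As $K_n\log K_n\lesssim n$, we have $E\Gamma\lesssim1$.

First, $\|\hat m_n[\xi]\|^2\le\Gamma n^{-1}\sum_i\xi_i^2$. Hence, however the $\xi_i$ depend on the data,

$$\max_i|\xi_i|\le B\quad\text{implies}\quad E\|\hat m_n[\xi]\|^2\lesssim B^2. \tag{16}$$

Second, let $A$ be a fixed mapping with $|A|\le1+1/\epsilon$, and put $m_A(z)=E[A(O)\mid Z=z]$. The smoother applied to $A(O_i)$ has integrated variance $\lesssim J/n$, and its mean is the projection of $m_A$ onto the span of $\phi$. Taylor's theorem shows that $m$ is within order $r_n$ of that span. Therefore

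$$E\|\hat m_n[A]-m\|^2\lesssim r_n^2+\|m_A-m\|^2. \tag{17}$$

Third, condition on a sigma-field containing $Z_1,\dots,Z_n$. Suppose that each of at most $e^b$ vectors $\xi^{(l)}$ then has independent, centered coordinates bounded by $B>0$. We claim that

$$E\max_l\|\hat m_n[\xi^{(l)}]\|^2\lesssim B^2(J+b)/n. \tag{18}$$

Let $X_l=n^{-1}\sum_i\phi(Z_i)\xi_i^{(l)}$ and $\varsigma^2=B^2\Gamma/n$. Conditionally, Hoeffding's lemma gives $E\exp(u^TX_l)\le\exp(\varsigma^2|u|^2/2)$. Substituting $u=g/(\sqrt2\varsigma)$ and integrating over a standard normal $g\in\mathbb R^J$ gives $E\exp\{|X_l|^2/(4\varsigma^2)\}\le2^{J/2}$. By Jensen's inequality, the conditional mean of $\max_l|X_l|^2$ is at most $4\varsigma^2(b+J)$. Taking expectations proves (18).

**proof of Lemma 4.1:** The fixed mappings $Q(W)$, $CY/\pi(W)$ and $A=Q+C(Y-Q)/\pi$ all have conditional mean $m(Z)$. The responses used by $m_{\rm PLUG}$ and $m_{\rm IPCW}$ differ from the first two by at most $\delta_F$ and $\delta_G/\epsilon^2$. Their bounds follow from (16) and (17).

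For $m_{\rm DR}$, write

$$A_n-A=\Big(1-\frac C\pi\Big)(Q_n-Q)+C(Y-Q)\Big(\frac1{\pi_n}-\frac1\pi\Big)-C(Q_n-Q)\Big(\frac1{\pi_n}-\frac1\pi\Big). \tag{19}$$

By (16), the three terms contribute errors of order at most $\delta_F$, $\delta_G$ and $\delta_F\delta_G$. If $Q_n$ is replaced by any fixed candidate within $\delta_F$ of $Q$, the first term has independent centered values given $\{W_i\}$. Thus (18) improves its contribution to order $r_n+\lambda_F\delta_F$. The same argument, given $\{(W_i,C_i)\}$, bounds the second contribution by order $r_n+\lambda_G\delta_G$. In a conventional scenario this conditioning fixes $\pi_n$, so (18) applies with $b=0$.

For a test observation,

$$\big|E[A_n(O)\mid W,D_n]-Q(W)\big|=\big|(Q_n-Q)(1-\pi/\pi_n)\big|(W)\le\delta_F\delta_G/\epsilon. \tag{20}$$

Applying (17) conditionally on $D_n$ gives the bound for $m_{\rm SPLIT}$.

Finally, let $\alpha=\langle m-m_{\rm PLUG},\psi\rangle$. Then $m_{\rm PLUG}+\alpha\psi$ is the point closest to $m$ on the line through $m_{\rm PLUG}$ and $m_{\rm IPCW}$. Hence

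$$\|m_{\rm VAL}-m\|^2\le\min\{\|m_{\rm PLUG}-m\|^2,\ \|m_{\rm IPCW}-m\|^2\}+(\hat\alpha-\alpha)^2.$$

Given $D_n$, the variance of $\hat\alpha$ is at most $(1+1/\epsilon)^2/k$. By (20), its bias is at most $\min(\delta_F,\delta_G)/\epsilon$. □

For the lower bounds we use the following form of Assouad's argument (see Tsybakov, 2009). By the *input* we mean the observations together with the two fitted functions. Divide $[0,1]^d$ into $K$ equal cubes $B_j$, and fix a function $t$ and numbers $h_0,h_1$. Suppose that each $\theta\in\{0,1\}^K$ indexes a prior on scenarios under which

$$m=\tfrac12+h_{\theta_j}t\quad\text{on }B_j.$$

Suppose also that the distributions of the input, averaged over the priors, are within total variation distance $\Delta$ whenever two indices differ in one coordinate. Then every estimator satisfies

$$\sup E\|m_n-m\|^2\ \ge\ \frac{1-\Delta}4(h_0-h_1)^2\|t\|^2. \tag{21}$$

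Indeed, consider two indices differing at $j$. For any input, the two squared errors on $B_j$ add to at least $\frac12(h_0-h_1)^2\int_{B_j}t^2$. Integrate this against the minimum of the two input distributions, which has mass at least $1-\Delta$. Averaging over $\theta$ and summing over $j$ gives (21).

For an amplitude $\tau\in(0,1]$ we use two choices of $t$.

- The *flat profile* has $K=1$ and $t\equiv\tau$.
- The *bump profile* has $K=\kappa^d$, where $\kappa=\lceil\tau^{-1/s}\rceil$. On each cube, $t$ is a rescaled copy of $\tau\varphi$, for a fixed nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1)^d$. When $d=0$ we use the flat profile instead.

Since $\tau\kappa^s\le2^s$, we can choose $\varphi$, depending only on $(s,d,L)$, so that all the functions $m$ above are $(s,L)$-Hölder when $|h_0|,|h_1|\le1$. Both profiles satisfy $0\le t\le\tau$ and $\|t\|\gtrsim\tau$. Set $c_0=1/192$. For the bump profile, $K\ge\tau^{-d/s}$, so for any sample size $l$,

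$$\tau\le c_0r_l\quad\text{implies}\quad l\tau^2/K\le c_0^2. \tag{22}$$

In all the constructions, $V$ ranges over a finite set, which we identify with a subset of the real line. Off this set the true and fitted nuisance functions are all $1/2$. Given $W$, the variables $C$ and $Y$ are independent Bernoulli variables with means $\pi(W)$ and $Q(W)$.

**proof of Lemma 3.1:** Let $\chi(1)=\epsilon$ and $\chi(0)=1-\epsilon$. Draw $q(1),\dots,q(N)$ independently from $\chi$. Take $Z$ independent of all other variables.

Under the first prior, $V$ is uniform, $C$ is a fair coin, and $P(Y=y)=\chi(1-y)$, all independently. Then $\pi_n=\pi$ and $m=1-\epsilon$.

Under the second prior, condition $q$ to be nonconstant. Let $C$ be a fair coin, with

$$P(Y=y\mid C=0)=\chi(y),\qquad P(Y=y\mid C=1)=\chi(1-y).$$

Given $(C,Y)$, let $V$ be uniform on $\{v:q(v)=Y\}$. Then $Y=q(V)$ and $\pi(v)=\chi(1-q(v))$, so (1) holds. Also $Q_n=Q=q$ a.s., and $m=1/2$.

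Consider an input with distinct values $v_1,\dots,v_n$ and a nonconstant binary fit $f$ that agrees with the observed responses. Ignoring the $Z_i$, its probability under the first prior is

$$(2N)^{-n}\prod_{v=1}^N\chi(f(v))\prod_{i:C_i=1}\frac{\chi(1-f(v_i))}{\chi(f(v_i))}.$$

Its probability under the second prior is this number multiplied by

$$\frac1{P(q\text{ is nonconstant})}\prod_{i=1}^n\frac{N\chi(f(v_i))}{\#\{v:f(v)=f(v_i)\}}. \tag{23}$$

Fix $n$ and let $N\to\infty$. Under the first prior, the input has the stated form with probability tending to one, and $f$ differs from $q$ in at most $n$ places. By the law of large numbers, (23) tends to one in probability. The total variation distance therefore tends to zero. Now apply (21) with $t\equiv1$, $h_0=1/2-\epsilon$ and $h_1=0$. □

**proof of Lemma 5.1:** For the first bound, take $V=Y$, $Q_n=Q=1\{V=1\}$ and $\pi_n=\pi=1/2$. Use the bump profile with $\tau=c_0r_n$, and let $P(Y=1\mid Z)=1/2+\theta_jt(Z)/4$ on $B_j$. For neighboring indices, the Kullback-Leibler divergence of the input with $\theta_j=1$ from that with $\theta_j=0$ is at most $(n+k)\tau^2/(4K)$. By (22) this is at most $c_0^2$. Pinsker's inequality and (21) give the result.

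For the second bound, take $Q_n=\pi_n=1/2$. Let $V=(U,I)$ be uniform on $\{1,\dots,16n^2\}\times\{-1,1\}$ and independent of $Z$. Under one prior, draw independent fair signs $\eta_u$ and set

$$\pi=\tfrac12+\tfrac14\delta_G I\eta_U,\qquad Q=\tfrac12+\tfrac14\delta_F I\eta_U,$$

so that $m=1/2$. Under the other, set $\pi=1/2$ and $Q=m=1/2+\delta_F\delta_G/8$. The prior means of $\pi$ and $\pi Q$ agree. Hence the inputs have the same conditional distribution whenever $U_1,\dots,U_{n+k}$ are distinct, an event of probability at least $7/8$. Apply (21) with the flat profile. □

**proof of Lemma 5.2:** We call (11) case F, and the interchanged statement case G. Put

$$(\delta,\lambda,\delta')=(\delta_F,\lambda_F,\delta_G)\ \text{ in case F},\qquad (\delta,\lambda,\delta')=(\delta_G,\lambda_G,\delta_F)\ \text{ in case G},$$

and let $b=n\lambda^2$. If $b<16$, then $\lambda\delta\le4n^{-1/2}\le4r_n$, and Lemma 5.1 suffices. So assume that $b\ge16$ and $\delta,\delta'>0$.

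For $\mathcal S$, use the bump profile with $\tau=c_0\min(\lambda\delta,\delta',r_k)$. For $\mathcal S_0$, use the flat profile with $\tau=c_0\min(\lambda\delta,\delta',k^{-1/2})$. In either case,

$$k\tau^2/K\le c_0^2. \tag{24}$$

*Step 1: the distributions.* Let $M=4\lceil1/\delta\rceil\le8/\delta$. For $a$ in the cyclic group $\mathbb Z_M$, let $|a|$ be its distance from zero, and put

$$x_a=1-\frac{4|a|}M,\qquad \bar x_a=\frac{x_{a-1}+x_a}2,\qquad \omega=\frac1M\sum_a\bar x_a^2.$$

Both sequences lie in $[-1,1]$ and sum to zero. The $\bar x_a$ run twice through the midpoints of $M/2$ equal subintervals of $[-1,1]$. Thus

$$\omega=\tfrac13(1-4/M^2)\in[\tfrac14,\tfrac13],\qquad |x_a-\bar x_a|=|x_a-\bar x_{a+1}|=2/M. \tag{25}$$

Let $V=(U,I)$, where $U$ is uniform on $\{1,\dots,16n^2\}$ and independent of $Z$, and $I\in\mathbb Z_M$. An observation belongs to *cell* $(j,u)$ if $Z\in B_j$ and $U=u$. The prior gives each cell an independent uniform shift $\eta_{j,u}\in\mathbb Z_M$. The *true label* of an observation in that cell is $H=I+\eta_{j,u}$.

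The following table specifies the distribution of $H$, and hence of $I$, together with the values of $\pi$ and $Q$ when $H=a$. Here $t=t(Z)$, and the last column is computed from the others.

| Case | $\theta_j$ | $M\,P(H=a\mid Z,U)$ | $\pi$ | $Q$ | $m$ |
|---|---|---|---|---|---|
| F | 0 | $1$ | $\frac12$ | $\frac12+\frac14(x_a+t\omega)$ | $\frac12+\frac14t\omega$ |
| F | 1 | $1+\frac12t\bar x_a$ | $\dfrac{1+t\bar x_a}{2+t\bar x_a}$ | $\frac12+\frac14\bar x_a$ | $\frac12+\frac18t\omega$ |
| G | 0 | $1$ | $\frac12+\frac14x_a$ | $\frac12+\frac14t\omega$ | $\frac12+\frac14t\omega$ |
| G | 1 | $1$ | $\frac12+\frac14\bar x_a$ | $\frac12+\frac12t\bar x_a$ | $\frac12$ |

In every row $\pi\ge1/4\ge\epsilon$. The regression functions have the form required in (21), with $|h_0-h_1|\ge1/32$.

*Step 2: the possible fits.* The fitting rule will choose a bit $\beta_{j,u}\in\{0,1\}$ for each cell, with $\beta_{j,u}=0$ whenever $\theta_j=1$. Let $\sigma_{j,u}=\eta_{j,u}+\beta_{j,u}$. The *displayed label* of a covariate value in that cell is

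$$S=I+\sigma_{j,u}=H+\beta_{j,u}.$$

The fits are

$$\text{case F: }\ Q_n=\tfrac12+\tfrac14\bar x_S,\ \ \pi_n=\tfrac12;\qquad\quad \text{case G: }\ \pi_n=\tfrac12+\tfrac14\bar x_S,\ \ Q_n=\tfrac12+\tfrac14t\omega. \tag{26}$$

Call the fit involving $S$ the rounded fit.

- Where $\theta_j=1$, the rounded fit is exact, and the other fit has error at most $\tau\le\delta'$.
- Where $\theta_j=0$, the other fit is exact. By (25), the rounded fit has error at most $1/(2M)+\tau/12\le\delta$.

So the accuracy condition holds for every choice of bits. When $K=1$, one of the two fits is exact everywhere.

*Step 3: rounding probabilities.* Let $Y^*=Y$ if $C=1$, and $Y^*={\rm NA}$ otherwise. Write $p_0(a,y)$ and $p_1(a,y)$ for the probabilities of $(H,Y^*)=(a,y)$ given $(Z,U)$, when $\theta_j=0$ and $\theta_j=1$. We suppress their dependence on $Z$.

If $\theta_j=0$ and the bit is an independent fair coin, then $(S,Y^*)$ has probabilities

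$$\bar p(a,y)=\tfrac12\{p_0(a-1,y)+p_0(a,y)\}.$$

Since $p_0$ is affine in $x_a$, we obtain $\bar p$ by replacing $x_a$ with $\bar x_a$. The table gives $p_1(a,{\rm NA})=\bar p(a,{\rm NA})$. With upper signs for $y=1$ and lower signs for $y=0$, it also gives

$$p_1(a,y)-\bar p(a,y)=\begin{cases}\dfrac t{2M}\Big\{\dfrac{\bar x_a}2\pm\dfrac{\bar x_a^2-\omega}4\Big\}&\text{in case F,}\\[2ex] \pm\dfrac tM\Big(\dfrac12+\dfrac{\bar x_a}4\Big)\Big(\dfrac{\bar x_a}2-\dfrac\omega4\Big)&\text{in case G.}\end{cases}$$

These formulas and the table show that, in both cases and for each $y$,

$$\sum_a(p_1-\bar p)(a,y)=0,\qquad |p_1-\bar p|\le\frac\tau{2M},\qquad p_0,\ \bar p\ge\frac1{12M}. \tag{27}$$

For $a=0,\dots,M-1$, define

$$\gamma(a,y)=\frac1{p_0(a,y)}\sum_{l=0}^a(\bar p-p_1)(l,y). \tag{28}$$

Then $\gamma(M-1,y)=0$, $\gamma(a,{\rm NA})=0$, and

$$|\gamma|\le6M\tau\le48\tau/\delta\le\lambda/4. \tag{29}$$

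Suppose that $(H,Y^*)$ has distribution $p_0$, and that the bit equals one with conditional probability $1/2+\gamma(H,Y^*)$. Then for every $a\in\mathbb Z_M$,

$$P(S=a,Y^*=y)=\bar p(a,y)+(p_0\gamma)(a-1,y)-(p_0\gamma)(a,y)=p_1(a,y). \tag{30}$$

*Step 4: an ideal randomized rule.* Given the learning set, draw the bits independently in the cells with $\theta_j=0$. If a cell contains a complete case of the learning set, take the first such case $i$, and use probability $1/2+\gamma(H_i,Y_i)$, evaluated at $Z_i$. In the remaining cells use probability $1/2$. We compare the inputs for two indices $\theta$ differing at $j$.

The distribution of $\{(Z_i,U_i,H_i,Y_i^*)\}_{i=1}^{n+k}$ does not depend on $\eta$, and the bits are generated from these variables and independent randomness. Hence $\sigma=\eta+\beta$ is uniform and independent of

$$\Xi=\{(Z_i,U_i,S_i,Y_i^*)\}_{i=1}^{n+k}.$$

By (26) and the identity $I=S-\sigma_{j,u}$, the input is a function of $(\sigma,\Xi)$, and this function is the same for every $\theta$. It is therefore enough to compare the distributions of $\Xi$.

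The distribution of $\{(Z_i,U_i)\}$ does not depend on $\theta$, and the $U_i$ are distinct with probability at least $7/8$. Condition on such a value of $\{(Z_i,U_i)\}$. The pairs $(S_i,Y_i^*)$ are then independent.

- Every learning pair has distribution $p_1$, whatever $\theta$ is. Where $\theta_j=0$, this follows from (30) and $\gamma(\cdot,{\rm NA})=0$.
- A test pair with $Z_i\in B_j$ has distribution $p_1$ if $\theta_j=1$, and $\bar p$ if $\theta_j=0$.

By (27), the Kullback-Leibler divergence of $p_1$ from $\bar p$ is at most $\sum(p_1-\bar p)^2/\bar p\le6\tau^2$. The expected number of test observations in $B_j$ is $k/K$. Pinsker's and Jensen's inequalities, with (24), now bound the total variation distance between the two inputs by

$$\tfrac18+\sqrt{3k\tau^2/K}\le\tfrac18+\sqrt3\,c_0<\tfrac14. \tag{31}$$

*Step 5: a deterministic rule with at most $e^b$ possible fits.* Let $\nu$ be the uniform distribution on the bits of the cells with $\theta_j=0$. Let $\nu_D$ be their conditional distribution under the ideal rule, and let $\ell=d\nu_D/d\nu$. At most $n$ bits are biased, so (29) gives

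$$\int\ell^2\,d\nu\le(1+\lambda^2/4)^n\le e^{b/4},\qquad\text{and hence}\qquad \nu_D(\ell>e^{b/2})\le e^{-b/4}. \tag{32}$$

As part of the prior, independently draw a list of $\lfloor e^b\rfloor$ bit vectors $\beta^{(l)}$ from $\nu$, and uniform variables $\zeta_l$ on $[0,1]$. The actual fitting rule selects the first vector satisfying

$$\zeta_l\,e^{b/2}\le\ell(\beta^{(l)})\le e^{b/2},$$

and selects $\beta^{(1)}$ if there is none.

Each value of $(\eta,\{\beta^{(l)}\},\{\zeta_l\})$ now specifies a scenario with deterministic rules. The rounded fit depends only on the complete cases and has at most $e^b$ possible values. Here $b\le b_F$ in case F, and $b\le b_G$ in case G. The other fit ignores the data. With step 2, this shows that the scenario belongs to $\mathcal S$, and to $\mathcal S_0$ when $K=1$. In case F it is conventional.

The list and the $\zeta_l$ are independent of $\eta$ and the data. Conditionally on the latter, (32) shows that each entry is accepted with probability at least $e^{-b/2}/2$. Given that some entry is accepted, the selected vector has distribution $\nu_D(\cdot\mid\ell\le e^{b/2})$. The conditional distribution of the selected vector is thus within total variation distance

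$$e^{-b/4}+\exp(-e^{b/2}/4)<\tfrac1{16}$$

of $\nu_D$, because $b\ge16$. For each $\theta$, the actual and ideal input distributions are consequently within $1/16$. By (31), the actual inputs for neighboring indices are within $3/8$.

Now (21) shows that every estimator has worst case error $\gtrsim\tau$, which proves the lemma. □

**proof of Theorem 5.3:** For the upper bound in (13), use whichever of the first four estimators has the smallest bound in Lemma 4.1. For (14), apply that lemma to each of the two classes in (6). On each, the product and the minimum of the two accuracy levels vanish. The best of $m_{\rm PLUG}$, $m_{\rm IPCW}$, $m_{\rm DR}$ and $m_{\rm VAL}$ then gives the stated bound. When $k=0$, the estimators using the test set are omitted.

For the lower bounds, considering the larger of $\lambda_F\delta_F$ and $\lambda_G\delta_G$ shows that

$$\rho\le2\max\{\min(\lambda_F\delta_F,\delta_G),\ \min(\lambda_G\delta_G,\delta_F)\}.$$

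Lemma 5.2 therefore supplies the last term of (13) and of (14). Lemma 5.1 supplies the remaining terms, since $\mathcal S_0\subset\mathcal S$.

For conventional scenarios, use the last sentence of Lemma 4.1 for the upper bounds. Setting $\lambda_G=0$ reduces $\rho$ to $\min(\lambda_F\delta_F,\delta_G)$, so the lower bounds need only Lemma 5.1 and case F of Lemma 5.2. □
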